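# Sig-Splines revisited: universal approximation by a telescoping product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the universality theorem of Wiese, Murray and Korn for signature spline flows. The logits of such a flow are arbitrary polynomials in the observations. If they are fitted to the log-marginals of a positive density, the model converges to a telescoping product. The proof uses no universal approximation theorem for signatures, and it covers every transition density for which the conclusion is true.

## 1 Introduction

A generative model for a time series has to reproduce the density of the next observation given the past. The *signature spline flow*, or *sig-spline*, of Wiese, Murray and Korn [1] draws this observation one coordinate at a time. Each coordinate follows a histogram whose bin probabilities are the softmax of linear functionals of a path signature. The main theorem of [1] says that these models approximate the transition density of a Markov process with $k$-lagged memory in $L^2$, uniformly over all histories of a given length.

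In this paper we derive that theorem from the Weierstrass theorem on a cube. We replace the target by a positive continuous density $q$, whose marginal in the first $i$ coordinates we call $q_i$. We then fit the $i$-th family of logits to $\ln q_i$. The softmax supplies the division by $q_{i-1}$, so the model converges to
$$
\frac{q_1}{q_0}\cdot\frac{q_2}{q_1}\cdots\frac{q_d}{q_{d-1}}=q .
$$

The proof has two advantages:

- *Simplicity*: All dimensions are treated in one limit, with no error estimates for products or for the softmax. The one fact needed about signatures is an exact algebraic statement, which we prove from the definition.
- *Sharpness*: The target may vanish, be unbounded, or be discontinuous in the new observation. It only has to depend continuously on the history as an element of $L^2$. This condition is not stated in [1], but we show that it is necessary. It can be dropped if the error is averaged over the history.

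## 2 Related work

The only earlier proof known to us is that of [1, Appendix A.2]. It has four ingredients:

1. An inequality for differences of products reduces the problem to one dimension.
2. Each one-dimensional conditional density is approximated by a histogram.
3. The logarithms of the bin masses are approximated using the universality of signatures, quoted from Király and Oberhauser [2].
4. A Lipschitz bound for the softmax transfers the error back to the densities.

That argument tacitly requires bounded conditionals, and bin masses that are positive and continuous in the conditioning variables. Already the continuous density $6(y_1-y_2)^+$ on the unit square has the conditional $2(y_1-y_2)^+/y_1^2$, which is unbounded and has empty bins. We keep the idea of fitting logits to logarithms, but we never form the one-dimensional conditionals of the target or their bin masses.

Our tools have precedents. Norets [3, Section 3] uses polynomial logits to approximate positive, continuous cell probabilities in mixtures of regressions. Fraiman [4] passes to a positive continuous density and takes its logarithm to obtain Wasserstein approximation by softmax operators. Our partition of unity is the classical Schauder projection.

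The product rule for signatures is the shuffle identity of Ree [5]. Recovering a path from its integrals against powers of time is also a known idea. It is used for uniqueness by Cuchiero, Gazzani and Svaluto-Ferro [6], and for inversion by Tissot-Daguette [7] and by Barancikova, Huang and Salvi [8]. We use a finite, exact form of it. Ceylan and Prömel [9] prove density theorems for signatures of piecewise linear paths through a weighted Stone–Weierstrass theorem. None of these results is assumed below.

## 3 Signatures

Fix $n\ge1$ and time stamps $0\le\tau_1<\dots<\tau_n$. Given a sequence $z=(z_1,\dots,z_n)$ in $\mathbb R^d$, put $\tau_0=0$ and $z_0=0$. Let $X=(X^0,\dots,X^d)$ be the piecewise linear path on $[0,1]$ with vertices
$$X_{r/n}=(\tau_r,z_r),\qquad r=0,\dots,n.$$
This incorporates the time and basepoint augmentations of [1].

**Definition 1 (Signature).** For a word $w=w_1\cdots w_m$ in the letters $0,\dots,d$, set
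$$
\operatorname{Sig}_w(z)=\int_{0<u_1<\dots<u_m<1}\mathrm dX^{w_1}_{u_1}\cdots\mathrm dX^{w_m}_{u_m},
$$
with the value $1$ for the empty word. The vector $\operatorname{Sig}^{(L)}(z)$ collects these numbers for $|w|\le L$.

**Proposition 1 (Signature functionals are the polynomials).** *The linear span of the functions $\operatorname{Sig}_w$ is the space of all polynomials in the entries of $z$. A polynomial of degree $D$ requires only words of length at most $nD$.*

The proof is in Appendix A.1.

## 4 Linear spline flows

Divide $[0,1]$ into $N$ equal bins, and write $[u]_N=j/N$ when $u$ lies in the $j$-th bin. The linear spline CDF with *logits* $\ell_1,\dots,\ell_N$ has density $Ne^{\ell_j}/\sum_m e^{\ell_m}$ on the $j$-th bin.

If the logits are samples $\ell_j=P(j/N)$ of a function $P$, this density equals
$$
\frac{g(u)}{\int_0^1 g(v)\,\mathrm dv},\qquad\text{where } g(u)=\exp P([u]_N). \tag{1}
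$$

## 5 Signature spline flows

Fix the length $t\ge1$ of the history and take $n=t+1$. We write
$$h=(x_1,\dots,x_t)\in K=[0,1]^{dt},\qquad y=(y_1,\dots,y_d)\in Q=[0,1]^d$$
for the history and the next observation. The norm of $L^2(Q)$ is $\|\cdot\|_2$. The *mask* reveals only the coordinates $y_{<i}$ of the next observation:
$$
m_i(h,y)=\big(x_1,\dots,x_t,\,(y_1,\dots,y_{i-1},x_t^i,\dots,x_t^d)\big).
$$

**Definition 2 (Sig-spline [1]).** Given an order $L$, a number of bins $N$ and linear functionals $W=(w_{ij})_{i\le d,\,j\le N}$, put
$$
H_{ij}(h,y_{<i})=\big\langle w_{ij},\operatorname{Sig}^{(L)}(m_i(h,y))\big\rangle .
$$
The model density $p_W(y\mid h)$ is the product over $i=1,\dots,d$ of the spline densities with logits $H_{i1},\dots,H_{iN}$, evaluated at $y_i$.

The entries of $m_i(h,y)$ are exactly the variables $(h,y_{<i})$, some of them repeated. Proposition 1 therefore gives:

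> $(\ast)$ The logits $H_{ij}$ are polynomials in $(h,y_{<i})$, and every family of such polynomials occurs for some $L$ and $W$.

We can now state the main result, which is proved in Appendix A.2.

**Theorem 1 (Universality of sig-splines).** *Let $p(\cdot\mid h)$, $h\in K$, be probability densities on $Q$, for instance the transition densities of a Markov process with $k$-lagged memory. The following are equivalent.*

*(i) The map $h\mapsto p(\cdot\mid h)$ is continuous from $K$ to $L^2(Q)$.*

*(ii) For every $\varepsilon>0$ there are $L$, $N$ and $W$ such that*
$$
\|p(\cdot\mid h)-p_W(\cdot\mid h)\|_2<\varepsilon\qquad\text{for all }h\in K .
$$

Assertion (ii) is the conclusion of the theorem in [1]. Thus (i) excludes only the cases in which that conclusion is false. One such case, with $d=1$, is the density that equals $1$ if $x_t\le\frac12$ and $2y$ otherwise.

One may instead read the $L^2$ norm in [1] as integrating over the history too. Then square integrability suffices, as we show in Appendix A.3. It is also necessary, since each $p_W$ is bounded.

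**Corollary 1.** *Let $\mu$ be a Borel probability measure on $K$, such as the law of the history. Every conditional density $p\in L^2(\mu\otimes\mathrm dy)$ is a limit of sig-splines in that space.*

**Remark 1 (Markovian dynamics).** For a time-homogeneous process with $k$-lagged memory that satisfies (i), apply Theorem 1 with $t=k$ and give the model the last $k$ observations, with fixed time stamps. A single sig-spline then works at all times $t\ge k$. The window is needed: a single model that receives the entire history cannot in general work for all lengths at once (Appendix A.4).

## 6 Conclusion

On histories of fixed length, a sig-spline is exactly an autoregressive histogram with polynomial logits. Its universality follows from the Weierstrass theorem and a telescoping product of marginals. The transition densities that can be approximated uniformly are precisely those that are $L^2$-continuous in the history.

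## A Proofs

Sections A.1 and A.2 contain the entire proof of Theorem 1.

### A.1 Proof of Proposition 1

On each segment the velocity of $X$ is affine in $z$, so every $\operatorname{Sig}_w$ is a polynomial. For the converse, the span contains the constants. It remains to show that it is closed under products and contains each entry $z_s^a$.

*Products.* By Fubini's theorem, $\operatorname{Sig}_v\operatorname{Sig}_w$ is an integral over a product of two simplices. Sorting the variables splits this domain, up to a null set, into one simplex for each interleaving of $v$ and $w$. The product is therefore a sum of signature coordinates of length $|v|+|w|$.

*Entries.* Fix $1\le s\le n$ and $1\le a\le d$. By interpolation, choose a polynomial $R$ of degree at most $n$ with
$$R(\tau_r)=\min(\tau_r,\tau_s),\qquad r=0,\dots,n.$$
If $\tau_1=0$, the first two conditions coincide, and we also require $R'(0)=1$. The mean of $R'(X^0)$ over the $r$-th segment is then $1$ for $r\le s$ and $0$ for $r>s$. Since $\operatorname{Sig}_{0^ma}=\int_0^1\frac{(X^0)^m}{m!}\,\mathrm dX^a$, we obtain
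$$
z_s^a=\sum_{r=1}^s(z_r^a-z_{r-1}^a)=\int_0^1R'(X^0)\,\mathrm dX^a=\sum_{m=0}^{n-1}R^{(m+1)}(0)\operatorname{Sig}_{0^ma}(z).
$$
These words have length at most $n$, which also gives the bound $nD$. ∎

### A.2 Proof of Theorem 1

Assume (i), and let $\varepsilon>0$.

*Step 1: make the target positive and continuous.* Every density $f\in L^2(Q)$ is an $L^2$-limit of strictly positive continuous densities. Indeed, take continuous $f_m\to f$ and divide $|f_m|+1/m$ by its integral, which tends to $1$. Hence the open sets
$$\{h\in K:\|p(\cdot\mid h)-\rho\|_2<\varepsilon/2\},$$
indexed by the strictly positive continuous densities $\rho$, cover $K$. Take a finite subcover, indexed by $\rho_1,\dots,\rho_M$, and a continuous partition of unity $\lambda_1,\dots,\lambda_M$ subordinate to it. Then
$$q(h,y)=\sum_{m=1}^M\lambda_m(h)\rho_m(y)$$
is strictly positive and continuous, and is a density in $y$. By convexity of balls, $\|p(\cdot\mid h)-q(h,\cdot)\|_2<\varepsilon/2$ for every $h$.

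*Step 2: telescope.* The marginals $q_i(h,y_{\le i})=\int q\,\mathrm dy_{i+1}\cdots\mathrm dy_d$ are strictly positive and continuous, with
$$q_d=q,\qquad q_0=1,\qquad\int_0^1q_i\,\mathrm dy_i=q_{i-1}.$$
For each $N$ and $1\le i\le d$, the Weierstrass theorem gives a polynomial $P_i^N$ uniformly within $1/N$ of $\ln q_i$. By $(\ast)$, there is a sig-spline $p_{W_N}$ with $N$ bins and logits $H_{ij}=P_i^N(h,y_{<i},j/N)$.

Since $\ln q_i$ is uniformly continuous, the functions $g_i^N=\exp P_i^N(h,y_{<i},[y_i]_N)$ converge uniformly to $q_i$ as $N\to\infty$. By (1),
$$
p_{W_N}=\prod_{i=1}^d\frac{g_i^N}{\int_0^1g_i^N\,\mathrm dy_i}\;\longrightarrow\;\prod_{i=1}^d\frac{q_i}{q_{i-1}}=q .
$$
The convergence is uniform on $K\times Q$, because each $q_i$ is bounded above and away from zero. For large $N$ we thus have $|p_{W_N}-q|<\varepsilon/2$ everywhere, and (ii) follows.

*Converse.* Each $p_W$ is bounded, and continuous in $h$ for fixed $y$. By dominated convergence it is a continuous map $K\to L^2(Q)$. Under (ii), $p$ is a uniform limit of such maps, so (i) holds. ∎

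### A.3 Proof of Corollary 1

Choose a continuous $f$ on $K\times Q$ within $\varepsilon$ of $p$ in $L^2(\mu\otimes\mathrm dy)$. The probability densities in $L^2(Q)$ form a closed convex set. The nearest-point projection $\Pi$ onto this set is $1$-Lipschitz, and it fixes $p(\cdot\mid h)$ for $\mu$-almost every $h$. Hence $h\mapsto\Pi f(h,\cdot)$ satisfies (i) and is still within $\varepsilon$ of $p$. Theorem 1 now gives a sig-spline within $2\varepsilon$ of $p$. ∎

### A.4 Proof of the last claim in Remark 1

Take $d=1$, $\tau_s=s$ and the process with $2$-lagged memory
$$p(y\mid h)=1+x_{t-1}(2y-1).$$
Fix $L\ge1$, $N$ and $W$, and consider histories in $\{0,1\}^t$.

By Chen's identity [10], the signature of a piecewise linear path with increments $v_1,\dots,v_{t+1}$ is the tensor product $e^{v_1}\otimes\dots\otimes e^{v_{t+1}}$. Here the increments have entries in $\{-1,0,1\}$, so for $|w|=m$ the number $m!\operatorname{Sig}_w$ is an integer of modulus at most $(t+1)^m$. Thus the number of values of $\operatorname{Sig}^{(L)}$ on the $2^t$ masked histories is bounded by a polynomial in $t$. For large $t$, two distinct histories $h,h'$ must share a value.

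Choose such a pair with $t$ minimal. The first signature level gives $x_t=x'_t$, so $t\ge2$. If also $x_{t-1}=x'_{t-1}$, we could cancel the last two factors, which are common and invertible, and then restore the factor $e^{(1,0)}$ of the mask. This would give a shorter pair. Hence $x_{t-1}\ne x'_{t-1}$.

The model assigns the same density to $h$ and $h'$, whereas the true densities are $1$ and $2y$. Its error on one of them is at least $\frac12\|2y-1\|_2=\frac1{2\sqrt3}$. ∎
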